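# When Does Online Mode Estimation Forget Its Initial Point? A Lyapunov Exponent Analysis of Gradient and Newton Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density can be estimated from a data stream by stochastic gradient ascent on a kernel. Existing analyses follow a single run of this recursion. In this work we feed the same stream to two runs with different initial points, and ask whether their difference becomes negligible compared with the estimation error. We use the Gaussian kernel with bandwidth $\kappa n^{-1/(p+4)}$, the minimax order for twice differentiable densities on $\mathbb R^p$. We show that the answer is decided by the sign of a Lyapunov exponent. For $p\le4$ the gradient recursion always forgets its initial point. For $p\ge5$ and small $\kappa$ it is chaotic: it remains consistent and asymptotically normal, but any change of the initial point, or of one observation, permanently moves the estimate by the order of its error. Newton's recursion becomes chaotic in lower dimensions. It is never chaotic for $p\le2$, it can be for $p=3$, and for $p=4$ it can be exactly when the Hessian at the mode is not a multiple of the identity. With bandwidths of smaller order and $p\ge5$, runs on the same data are asymptotically independent.

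## I. Introduction

When observations arrive one at a time, the mode of their density can be estimated without storing them. Each observation pulls the current estimate along the gradient of a kernel centred at that observation. Tsybakov [2] analysed such a recursion with a shrinking bandwidth and proved that it attains the optimal rate. For twice differentiable densities on $\mathbb R^p$ this rate is $n^{-1/(p+4)}$ (see also [3]). Kamanchi, Diddigi, Prabuchandran and Bhatnagar [1] studied a regularized version with a fixed bandwidth by the ODE method. They compared three initial points on univariate normal data and concluded that the choice matters little. They also suggested a Newton version as future work.

In this work we ask how little the initial point matters. All runs converge to the mode, so the comparison has to be made on the scale of the estimation error. If two analysts process the same stream from different initial points, do they make essentially the same error? We show that the answer depends on the dimension, and that Newton's method can change it from yes to no.

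We first recall the related literature. The analyses in [1], [2] concern one run. Hardt, Recht and Singer [4] bound the distance between two coupled runs of stochastic gradient descent for uniformly smooth losses. Their setting excludes ours, because the Hessian of the kernel is unbounded as the bandwidth shrinks.

Motion under common noise is well understood for isotropic flows in continuous time. Le Jan [5] and Baxendale and Harris [6] computed the Lyapunov exponents of isotropic Brownian flows. For flows of gradient type the top exponent is proportional to $p-4$, and this is the origin of the factor $p-4$ below. Van Bargen and Dimitroff [7] added a scalar restoring force. They showed that two trajectories merge when the top exponent is negative, and that their distance has a stationary law when it is positive. Cranston, Gess and Scheutzow [8] proved weak synchronization of these flows, including at exponent zero. We also borrow two methods: Khasminskii's projection onto the sphere [9], and the passage from the linearized motion to the two-point motion by Lyapunov functions, as in Baxendale and Stroock [10].

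The nearest result to ours is that of [7]. We go beyond it in the following respects.

- We prove the dichotomy for the estimator itself, which is a time-inhomogeneous recursion driven by data. The proof applies to every pair of distinct initial points and gives the exact almost sure merging exponent.
- We allow an arbitrary Hessian and an arbitrary positive definite gain matrix. The distance between two runs is then no longer a one-dimensional diffusion, even in the limit. For the gradient recursion we still obtain the exponent in closed form.
- We show that the classical threshold dimension depends on isotropy. The exponent of the noise is positive in dimension four for every non-scalar gain, and in dimension three for some gains. In dimensions one and two it is negative for all gains.

## II. Background and Preliminaries

We write $\mathbb E_n$ for conditional expectation given the past $\mathcal F_n$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

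### A. Gauges and Lyapunov Exponents

**Definition 1.** A smooth function $W$ on $\mathbb R^p\setminus\{0\}$ is *admissible* if $\|z\|^j\|\nabla^jW(z)\|$ is bounded for $j=1,2,3$. A *gauge* is a function $\phi(z)=\log\|z\|+\chi(z/\|z\|)$ with $\chi$ smooth on the unit sphere.

Every gauge is admissible. Let $S$ be a symmetric positive definite matrix, let $A$ be any matrix and let $s>0$. Put $Q^\circ(z)=\|z\|^2I+2zz^T$ and

$$\mathcal D^\circ\phi=\tfrac12\operatorname{tr}\big(SQ^\circ(z)S\,\nabla^2\phi\big),\qquad \mathcal L^\circ\phi=s\,\mathcal D^\circ\phi-\langle Az,\nabla\phi\rangle .$$

**Lemma 1.** There are a number $\Lambda$, a gauge $\phi_*$ and a probability measure $\pi$ with positive density on the unit sphere such that $\mathcal L^\circ\phi_*\equiv\Lambda$ and

$$\Lambda=\int\mathcal L^\circ\phi\,d\pi\quad\text{for every gauge }\phi. \tag{1}$$

*Proof.* For $p=1$, every gauge gives $\mathcal L^\circ\phi=-\frac32sS^2-A$. Let $p\ge2$. The operator $\mathcal L^\circ$ commutes with dilations and annihilates constants, so it maps gauges to functions that are homogeneous of degree zero. On functions of degree zero it acts as a smooth elliptic operator on the sphere. This operator has an invariant probability measure $\pi$ with positive density. By the Fredholm alternative, its range consists of the smooth functions with $\pi$-mean zero. Set $\Lambda=\int\mathcal L^\circ\log\|z\|\,d\pi$ and solve $\mathcal L^\circ\chi=\Lambda-\mathcal L^\circ\log\|z\|$. ∎

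The number $\Lambda$ is the top Lyapunov exponent of the linear diffusion generated by $\mathcal L^\circ$ [9]. We denote its value for $s=1$ and $A=0$ by $\nu(S)$ and call it the *noise exponent*. For $t>0$ and orthogonal $O$ we have $\nu(tOSO^T)=t^2\nu(S)$.

**Lemma 2.** Let $\mathcal M\phi=\operatorname{tr}(B(z)\nabla^2\phi)+\langle b(z),\nabla\phi\rangle$ on $\mathbb R^p\setminus\{0\}$, with continuous coefficients and $B(z)$ positive definite. Let $\phi_0,\phi_\infty$ be gauges with $\mathcal M\phi_0<0$ near $0$ and $\mathcal M\phi_\infty<0$ near infinity. Then there is an admissible $W$ with $\mathcal MW<0$ everywhere, which is an increasing affine function of $\phi_0$ near $0$ and of $\phi_\infty$ near infinity. The same holds with all three inequalities reversed.

*Proof.* Choose a smooth $\zeta$ that equals $1$ near $-\infty$ and $0$ near $+\infty$, with $|\zeta'|\sup|\phi_0-\phi_\infty|\le\frac12$. The function

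$$W_1=\phi_\infty+\zeta(\log\|z\|)(\phi_0-\phi_\infty)$$

is admissible and satisfies $\langle z,\nabla W_1\rangle\ge\frac12$. Hence $\Gamma=\langle B\nabla W_1,\nabla W_1\rangle$ is positive. Also $\mathcal MW_1<0$ outside a compact set of the form $\{|W_1|\le w_0\}$.

Take a smooth compactly supported $\psi\ge0$ with $\psi(W_1)\Gamma>|\mathcal MW_1|$ on this set. Define $W=\Psi(W_1)$, where $\Psi'(w)=\exp(-\int_{-\infty}^w\psi)$. Then

$$\mathcal MW=\Psi'(W_1)\big(\mathcal MW_1-\psi(W_1)\Gamma\big)<0 .$$

Since $\Psi$ is affine near $\pm\infty$, the function $W$ has the other stated properties. For the reversed inequalities, replace $\psi$ by $-\psi$. ∎

### B. Stochastic Approximation

We use the following forms of two classical theorems.

**Theorem 1** (Robbins and Siegmund [11]). Let $V_n,\beta_n,\zeta_n$ be finite, nonnegative and adapted, with $\mathbb E_nV_{n+1}<\infty$. Suppose that almost surely $\sum\beta_n<\infty$ and

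$$\mathbb E_nV_{n+1}\le V_n+\beta_n(1+V_n)-\zeta_n\quad\text{for all large }n.$$

Then almost surely $V_n$ has a finite limit and $\sum\zeta_n<\infty$.

In [11] the inequality is assumed for all $n$. Finitely many exceptions can be absorbed into $\beta_n$.

**Theorem 2** (Fabian [12, Theorem 2.2]). Let $\rho>0$ and

$$U_{n+1}=(I-\Gamma_n/n)U_n+n^{-\rho-1/2}\xi_{n+1}+n^{-\rho-1}T_n .$$

Suppose that $\Gamma_n$ is adapted and tends almost surely to a constant symmetric $\Gamma$ with $\Gamma-\rho I$ positive definite, and that $T_n\to0$ is deterministic. Suppose that the $\xi_n$ are martingale differences bounded by a deterministic $o(\sqrt n)$, whose conditional covariances are uniformly bounded and tend almost surely to a constant $R$. Then $n^\rho U_n\Rightarrow N(0,\Xi)$, where $(\Gamma-\rho I)\Xi+\Xi(\Gamma-\rho I)=R$.

**Lemma 3.** Let $V_n$ be finite, nonnegative and adapted. Suppose that almost surely $\mathbb E_nV_{n+1}\le(1-c/n)V_n+C/n$ for all large $n$. Then $\limsup_n\mathbb P(V_n\ge x)\le C/(cx)$ for all $x>0$.

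*Proof.* Fix $n_1>c$ and $M>0$. Let $E_n$ be the event that $V_{n_1}\le M$ and that the inequality holds at the indices $n_1,\dots,n-1$. Then $E_{n+1}\in\mathcal F_n$ and $E_{n+1}\subset E_n$. So $u_n=\mathbb E[V_n1_{E_n}]$ satisfies $u_{n+1}\le(1-c/n)u_n+C/n$, which gives $\limsup u_n\le C/c$. Now

$$\mathbb P(V_n\ge x)\le u_n/x+\mathbb P\Big(\bigcup_jE_j^c\Big).$$

The last term is arbitrarily small when $n_1$, and then $M$, is large. ∎

## III. Motivation and Algorithm

Let the samples $X_n$ be independent with density $f$. Let $K$ be the standard Gaussian density on $\mathbb R^p$ and put $K_\epsilon(x)=\epsilon^{-p}K(x/\epsilon)$. We study the following recursion.

> **Algorithm 1: Online mode estimation with gain $S$**
>
> **Input:** an initial point, constants $a,\kappa,\gamma>0$ and $\lambda\ge0$, and a symmetric positive definite matrix $S$. When $X_{n+1}$ arrives, compute
>
> 1. $\epsilon_n=\kappa n^{-\gamma}$
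> 2. $d_{n+1}=\nabla K_{\epsilon_n}(m_n-X_{n+1})-\lambda m_n$
> 3. $m_{n+1}=m_n+\frac an\,S\,d_{n+1}$

For $S=I$ this is the algorithm of [1], with the bandwidth allowed to shrink as in [2] so that the smoothing bias vanishes. Put $g(x)=f(x)-\frac\lambda2\|x\|^2$. The following assumptions hold throughout.

**A1.** The density $f$ is $C^2$, and $f$, $\nabla f$, $\nabla^2f$ are bounded.

**A2.** There is a point $\theta$ with $f(\theta)>0$ such that $\langle\nabla g(x),x-\theta\rangle<0$ for all $x\ne\theta$. The matrix $H=-\nabla^2g(\theta)$ is positive definite.

**A3.** With $\rho=\frac12(1-\gamma(p+2))$ and $\mu$ the least eigenvalue of $SH$, we have $0<\rho<a\mu$.

The point $\theta$ is the mode if $\lambda=0$, and the regularized mode of [1] otherwise. Assumption A3 is the usual condition for fluctuations of order $n^{-\rho}$. We call the case $S=I$ the *gradient recursion* and the case $S=H^{-1}$ the *Newton recursion*. The latter is idealized, in that its gain is fixed and is not estimated.

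By *two runs* $m_n,m_n'$ we mean two solutions of Algorithm 1 that use the same samples from some index on, and are almost surely distinct at that index.

**Definition 2.** The algorithm *forgets* if $n^\rho\|m_n-m_n'\|\to0$ almost surely for any two runs. It is *chaotic* if, for any two runs,

$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \mathbb P\big(n^\rho\|m_n-m_n'\|\le r\big)=0 .$$

To see why both behaviours are plausible, differentiate one update with respect to $m_n$. Near $\theta$, the mean of the derivative is a contraction by an amount of order $1/n$. Its variance is of order $n^{-2}\epsilon_n^{-p-4}$. The two effects are comparable exactly when $\gamma=1/(p+4)$, which is the minimax choice and gives $\rho=\gamma$. Their strengths are measured by

$$A=aSH-\gamma I,\qquad s=\frac{a^2f(\theta)}{4(4\pi)^{p/2}\kappa^{p+4}},\qquad s_n=s\,n^{\gamma(p+4)-1}. \tag{2}$$

From now on $\Lambda$ and $\phi_*$ are those of Lemma 1 for these $S$, $A$ and $s$. Table I summarizes what we prove.

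**Table I.** Behaviour at bandwidth $\kappa n^{-1/(p+4)}$

| Dimension | Gradient recursion | Newton recursion |
|---|---|---|
| $p\le2$ | always forgets | always forgets |
| $p=3$ | always forgets | chaotic for small $\kappa$, for some $H$ |
| $p=4$ | always forgets | chaotic for small $\kappa$ if and only if $H$ is not scalar |
| $p\ge5$ | chaotic for small $\kappa$ | chaotic for small $\kappa$ |

## IV. Convergence Analysis

For two runs, put $Z_n=(m_n-m_n')/\epsilon_n$. Let $g_n=g*K_{\epsilon_n}$, so that $\mathbb E_nd_{n+1}=\nabla g_n(m_n)$. Note that $\nabla g(\theta)=0$ by A2. Assumption A1, the symmetry of $K$ and dominated convergence give

$$\|\nabla g_n-\nabla g\|_\infty\le C\epsilon_n,\qquad \nabla g_n(\theta)=o(\epsilon_n),\qquad \lim_{n\to\infty,\,x\to\theta}\nabla^2g_n(x)=-H. \tag{3}$$

The first two propositions are routine. They fix the scale of the error.

**Proposition 1.** Every run converges to $\theta$ almost surely. Two runs almost surely never coincide.

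*Proof.* Let $V_n=\langle S^{-1}(m_n-\theta),m_n-\theta\rangle$. Since $f$ is bounded, $\mathbb E_n\|d_{n+1}\|^2\le C(\epsilon_n^{-p-2}+V_n)$. With (3), this gives

$$\mathbb E_nV_{n+1}\le V_n+C\big(n^{-1-\gamma}+n^{-1-2\rho}\big)(1+V_n)-\frac{2a}n\langle\nabla g(m_n),\theta-m_n\rangle .$$

By Theorem 1, $V_n$ converges and the last terms are summable. By A2, a positive limit would keep the inner product away from zero. So the limit is zero.

Given $m_n\ne m_n'$, the difference $m_{n+1}-m_{n+1}'$ is a nonconstant real analytic function of $X_{n+1}$. It therefore vanishes only on a Lebesgue null set. ∎

**Proposition 2.** Let $\gamma\ge1/(p+4)$. Then every run satisfies $n^\rho(m_n-\theta)\Rightarrow N(0,\Sigma)$, where $\Sigma$ is the positive definite solution of

$$(aSH-\rho I)\Sigma+\Sigma(aSH-\rho I)^T=2s\kappa^2S^2 .$$

If $\|Z_n\|\to\infty$ almost surely for each pair among finitely many runs, then these runs converge jointly to independent copies of this law.

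*Proof.* Write $\nabla g_n(m_n)=\nabla g_n(\theta)-H_n(m_n-\theta)$, where $H_n\to H$ by (3) and Proposition 1. Apply Theorem 2 with

$$U_n=S^{-1/2}(m_n-\theta),\qquad \Gamma_n=aS^{1/2}H_nS^{1/2},$$

$$T_n=an^\rho S^{1/2}\nabla g_n(\theta),\qquad \xi_{n+1}=an^{\rho-1/2}S^{1/2}(d_{n+1}-\mathbb E_nd_{n+1}).$$

Here $T_n\to0$ because $\gamma\ge\rho$, and $\|\xi_{n+1}\|\le Cn^{1/2-\rho-\gamma}$. The conditional covariance of $d_{n+1}$ is

$$\epsilon_n^{-p-2}\int\nabla K(y)\nabla K(y)^Tf(m_n-\epsilon_ny)\,dy+O(1).$$

Since $\int\nabla K\nabla K^T=\frac12(4\pi)^{-p/2}I$, the conditional covariance of $\xi_{n+1}$ is bounded and tends to $2s\kappa^2S$. This proves the first claim.

For two runs, the conditional cross-covariance of the $\xi_{n+1}$ has norm at most

$$C\int\|\nabla K(y+Z_n)\|\,\|\nabla K(y)\|\,dy+C\epsilon_n^{p+2}.$$

This tends to zero if $\|Z_n\|\to\infty$. Now apply Theorem 2 to the stacked vector. ∎

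We turn to the difference of two runs. Define $v(z)=\min(1,\|z\|^{-2})$ and

$$Q(z)=4\big(1-e^{-\|z\|^2/4}\big)I+2e^{-\|z\|^2/4}zz^T,$$

$$\mathcal D\phi=\tfrac12\operatorname{tr}\big(SQ(z)S\,\nabla^2\phi\big),\qquad \mathcal L_n\phi=s_n\mathcal D\phi-\langle Az,\nabla\phi\rangle .$$

The eigenvalues of $Q(z)$ lie between $c\|z\|^2v(z)$ and $C\|z\|^2v(z)$. Also $Q=Q^\circ+O(\|z\|^4)$ near zero, and $Q\to4I$ at infinity. For admissible $W$ we have $|\mathcal DW|\le Cv$ and $|\langle Az,\nabla W\rangle|\le C$. The next estimate holds however small or large $Z_n$ is.

**Proposition 3.** Let $W$ be admissible.

1. If $\gamma\le1/(p+4)$, then almost surely
$$W(Z_n)=\sum_{j<n}\frac{\mathcal L_jW(Z_j)}j+o(\log n). \tag{4}$$
2. There is a constant $C_W$, independent of the runs, with the following property. For $0<q\le1$, the sequence $V_n=e^{-qW(Z_n)}$ almost surely satisfies, for all large $n$,
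$$\mathbb E_nV_{n+1}\le V_n\Big(1-\frac qn\mathcal L_nW(Z_n)+\frac{C_Wq^2}n\big(1+s_nv(Z_n)\big)\Big). \tag{5}$$

*Proof.* Put $G(z,y)=\nabla K(y+z)-\nabla K(y)$ and $\eta_n=an^{-1}\epsilon_n^{-p-2}=a\kappa^{-p-2}n^{-2\rho}$. The vector $Y=(m_n'-X_{n+1})/\epsilon_n$ has conditional density $\epsilon_n^pf(m_n'-\epsilon_ny)$, and

$$Z_{n+1}=(1+1/n)^\gamma\Big[\big(I-\tfrac{a\lambda}nS\big)Z_n+\eta_nS\,G(Z_n,Y)\Big]. \tag{6}$$

Let $\Delta_n=Z_{n+1}-Z_n$. Since $\nabla K$ is Lipschitz and $1/n\le C\eta_n$,

$$\|\Delta_n\|\le C\eta_n\|Z_n\|. \tag{7}$$

By (3) and Proposition 1, $\nabla g_n(m_n)-\nabla g_n(m_n')=-(H+o(1))\epsilon_nZ_n$. Hence

$$\mathbb E_n\Delta_n=-\tfrac1n\big(A+o(1)\big)Z_n. \tag{8}$$

For the second moments, use $\int\nabla K(y+z)\nabla K(y)^Tdy=-\nabla^2(K*K)(z)$ and $(K*K)(z)=(4\pi)^{-p/2}e^{-\|z\|^2/4}$. These give

$$\int G(z,y)G(z,y)^Tdy=\frac{Q(z)}{4(4\pi)^{p/2}} .$$

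We also have

$$\int\|G(z,y)\|^2\|y\|\,dy\le C(1+\|z\|)\|z\|^2v(z).$$

For $\|z\|\le1$ this follows from $G=\int_0^1\nabla^2K(y+tz)z\,dt$. For $\|z\|>1$ we bound the two terms of $G$ separately.

Since $f$ is Lipschitz, replacing $f(m_n'-\epsilon_ny)$ by $f(\theta)$ in $\int GG^Tf(m_n'-\epsilon_ny)\,dy$ causes an error of at most

$$C\big(\|m_n'-\theta\|+\epsilon_n+\|m_n-m_n'\|\big)\|Z_n\|^2v(Z_n)=o(1)\|Z_n\|^2v(Z_n).$$

The part of $\Delta_n$ that does not involve $G$ has norm at most $C\|Z_n\|/n$. So does $\eta_n\mathbb E_nG$, by A1. Therefore

$$\mathbb E_n\Delta_n\Delta_n^T=\frac{s_n}n\Big(SQ(Z_n)S+o(1)\|Z_n\|^2v(Z_n)\Big)+O\Big(\frac{\|Z_n\|^2}{n^2}\Big). \tag{9}$$

Put $e_n=(1+s_nv(Z_n))/n$. Bounding $f$ by its supremum in the same computation gives $\mathbb E_n\|\Delta_n\|^2\le Ce_n\|Z_n\|^2$.

Let $w_n=W(Z_{n+1})-W(Z_n)$. By (7), beyond a deterministic index we have $\|\Delta_n\|\le\frac12\|Z_n\|$ and $|w_n|\le1$. The remainder in the second order Taylor expansion of $w_n$ is then at most $C\|\Delta_n\|^3/\|Z_n\|^3$. Its conditional mean is at most $C\eta_ne_n$. So (8) and (9) yield

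$$\mathbb E_nw_n=\tfrac1n\mathcal L_nW(Z_n)+o(e_n),\qquad \mathbb E_nw_n^2\le Ce_n. \tag{10}$$

If $\gamma\le1/(p+4)$, then $e_n\le C/n$. The martingale $\sum(w_n-\mathbb E_nw_n)/\log n$ is then bounded in $L^2$, and Kronecker's lemma gives (4). Inequality (5) follows from (10) and the bound $e^{-t}\le1-t+t^2$ for $|t|\le1$, because the term $o(e_n)$ is eventually at most $qe_n$ in absolute value. ∎

The next two propositions determine the sign of the exponent.

**Proposition 4.** Let $S=I$ and $h(u)=\langle Au,u\rangle$. Then

$$\Lambda=\frac{p-4}2\,s-\frac{\int h(u)e^{-h(u)/s}\,du}{\int e^{-h(u)/s}\,du}, \tag{11}$$

where the integrals are over the unit sphere.

*Proof.* In polar coordinates $z=ru$ we have $2\mathcal D^\circ=r^2\Delta+2r^2\partial_r^2$. Since $A$ is symmetric, the tangential part of $Au$ is $\frac12\nabla_uh$. For $\phi_*=\log r+\chi(u)$ we obtain

$$\Lambda=\frac s2(p-4)-h+\frac s2\,e^{h/s}\operatorname{div}_u\big(e^{-h/s}\nabla_u\chi\big).$$

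Multiply by $e^{-h/s}$ and integrate over the sphere. ∎

**Proposition 5.** The noise exponent has the following signs.

1. If $p\ge5$, then $\nu(S)>0$ for every $S$.
2. If $p=4$, then $\nu(S)\ge0$, with equality if and only if $S$ is a multiple of $I$.
3. If $p\le2$, then $\nu(S)<0$ for every $S$.
4. If $p=3$, then $\nu(I)=-\frac12$, whereas $\nu(\operatorname{diag}(1,1,\delta))\ge\delta^2/10$ for $0<\delta\le1/32$.

*Proof.* We apply (1), with $s=1$ and $A=0$, to suitable gauges. Put $x=S^{-1}z$, so that $2\mathcal D^\circ=\operatorname{tr}(Q^\circ(z)\nabla_x^2)$. For a positive definite $M$, the gauge $\phi=\frac12\log\langle Mx,x\rangle$ satisfies

$$2\mathcal D^\circ\phi=\frac{\|z\|^2\operatorname{tr}M+2\langle Mz,z\rangle}{\langle Mx,x\rangle}-\frac{2\|z\|^2\|Mx\|^2+4\langle Mx,z\rangle^2}{\langle Mx,x\rangle^2}. \tag{12}$$

For $M=I$ the right side equals

$$(p-4)\frac{\|Sx\|^2}{\|x\|^2}+4\,\frac{\|Sx\|^2\|x\|^2-\langle Sx,x\rangle^2}{\|x\|^4}.$$

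The second term is nonnegative and vanishes only at eigenvectors of $S$. This proves statements 1 and 2. It also gives $\nu(I)=(p-4)/2$ and settles the case $p=1$.

Now take $S=\operatorname{diag}(1,\dots,1,\delta)$ and $M=\operatorname{diag}(1,\dots,1,k)$. Put $\tau=(x_1^2+\dots+x_{p-1}^2)/x_p^2$, which is finite $\pi$-almost everywhere. Then (12) becomes

$$F_k(\tau)=\frac{(p+k-5)\tau^2+\big[k(p+1-k-8\delta)+(3k+p-3)\delta^2\big]\tau+k(p-1-3k)\delta^2}{(\tau+k)^2},$$

and $\int F_k\,d\pi=2\nu(S)$ for every $k>0$.

For $p=2$, every $S$ has this form with $\delta\le1$ after rotation and scaling. Statement 3 follows from

$$F_3(\tau)=-\frac{8\delta(3-\delta)\tau+24\delta^2}{(\tau+3)^2}<0 .$$

For $p=3$ we combine two gauges. Let $\delta\le1/32$. Then $\frac{15}4-20\delta\ge\frac{25}8$. Also $(\frac\tau2+\frac{25}8)(2\tau+2)\ge(\tau+\frac52)^2$. Hence

$$F_{5/2}(\tau)\ge\frac{\frac12\tau^2+\frac{25}8\tau-\frac{55}4\delta^2}{(\tau+\frac52)^2}\ge\frac\tau{2(\tau+1)}-\frac{11}5\delta^2 .$$

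Next,

$$F_{1/10}(\tau)-17\delta^2=\frac{(39-80\delta-310\delta^2)\tau-(190+1700\delta^2)\tau^2}{(10\tau+1)^2}\ge\frac{36\tau-192\tau^2}{(10\tau+1)^2}.$$

Combining the two bounds gives

$$7F_{5/2}+F_{1/10}\ge\frac85\delta^2+\frac{\tau(316\tau^2-172\tau+79)}{2(\tau+1)(10\tau+1)^2}\ge\frac85\delta^2,$$

since $172^2<4\cdot316\cdot79$. Integration against $\pi$ yields $16\nu(S)\ge\frac85\delta^2$. ∎

We can now prove the main result.

**Theorem 3.** Let $\gamma=1/(p+4)$, and let $m_n,m_n'$ be any two runs of Algorithm 1.

1. If $\Lambda<0$, the algorithm forgets. More precisely, almost surely
$$\|m_n-m_n'\|=n^{-1/(p+4)+\Lambda+o(1)}.$$
2. If $\Lambda>0$, the algorithm is chaotic. More precisely, there are $C,q>0$, independent of the runs, such that for all $r>0$,
$$\limsup_{n\to\infty}\mathbb P\big(\|m_n-m_n'\|\le r\,n^{-1/(p+4)}\big)\le Cr^q .$$

*Proof.* Here $s_n=s$, so $\mathcal L_n=\mathcal L$ does not depend on $n$. Near zero, $\mathcal L\phi_*=\Lambda+O(\|z\|^2)$. The gauge $\phi_S(z)=\frac12\log\langle S^{-1}z,z\rangle$ satisfies

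$$\langle Az,\nabla\phi_S\rangle=a\frac{\langle Hz,z\rangle}{\langle S^{-1}z,z\rangle}-\gamma\ge a\mu-\gamma. \tag{13}$$

The right side is positive by A3, since $\gamma=\rho$. As $\mathcal D\phi_S\to0$ at infinity, we have $\mathcal L\phi_S\le-c$ for large $z$.

Suppose $\Lambda<0$. Lemma 2, applied to $\phi_*$ and $\phi_S$, gives an admissible $W$ with $\mathcal LW<0$. The function $\mathcal LW$ is continuous and stays away from zero near the origin and near infinity. So $\mathcal LW\le-c$ everywhere. By (4), $W(Z_n)\to-\infty$, and hence $Z_n\to0$. Applying (4) again, now to $\phi_*$, gives $\log\|Z_n\|/\log n\to\Lambda$.

Suppose $\Lambda>0$. Choose $r_0$ so that $\mathcal L\phi_*\ge\Lambda/2$ for $\|z\|\le r_0$. Use (5) with $W=\phi_*$ and with $q$ so small that $C_Wq(1+s)\le\Lambda/4$. Almost surely for all large $n$, the bound $\|Z_n\|\le r_0$ implies

$$\mathbb E_nV_{n+1}\le\Big(1-\frac{q\Lambda}{4n}\Big)V_n .$$

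If $\|Z_n\|>r_0$, both $V_n$ and $\mathcal L\phi_*(Z_n)$ are bounded, so the same inequality holds with an added term $C/n$. Since $V_n\ge c\|Z_n\|^{-q}$, Lemma 3 completes the proof. ∎

**Corollary 1.** Let $\gamma=1/(p+4)$.

1. The gradient recursion forgets for every $\kappa$ if $p\le4$. For $p\ge5$, it forgets if $\frac12(p-4)s$ is below the least eigenvalue of $A$, and it is chaotic if $\frac12(p-4)s$ is above the largest.
2. The Newton recursion forgets for every $\kappa$ if $\nu(H^{-1})\le0$. Otherwise it forgets for $\kappa>\kappa_*$ and is chaotic for $\kappa<\kappa_*$, where
$$\kappa_*^{p+4}=\frac{a^2f(\theta)\,\nu(H^{-1})}{4(4\pi)^{p/2}(a-\gamma)} .$$
3. With any gain $S$, the algorithm forgets for all large $\kappa$. If $\nu(S)>0$, it is chaotic for all small $\kappa$.

*Proof.* Statement 1 follows from (11), since $A$ is positive definite. For the Newton recursion $A=(a-\gamma)I$, and every gauge has $\langle z,\nabla\phi\rangle=1$. So $\Lambda=s\nu(H^{-1})-(a-\gamma)$, which gives statement 2.

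For statement 3, use (1) twice. The gauge $\phi_S$ gives $\Lambda\le Cs-(a\mu-\gamma)$. A gauge with $\mathcal D^\circ\phi\equiv\nu(S)$ gives $\Lambda\ge s\nu(S)-C$. Neither constant depends on $\kappa$. ∎

Together with Proposition 5, this proves Table I. In particular, no gain matrix rules out chaos when $p\ge5$.

**Remark 1.** Start two copies of the algorithm at the same point, and in one of them replace a single observation by an independent one. By the analyticity argument of Proposition 1, the copies are almost surely distinct after that step, so Theorem 3 applies. When $\Lambda>0$, the effect of that one observation remains of order $n^{-1/(p+4)}$, the order of the whole estimation error.

**Remark 2.** By Proposition 2, the limit law of one run has the same form on both sides of the transition. The transition does affect averages. Let $(U,U')$ be any weak limit point of the two rescaled errors. Then

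$$\mathbb E\|\tfrac12(U+U')\|^2=\operatorname{tr}\Sigma-\tfrac14\mathbb E\|U-U'\|^2 .$$

Thus averaging two runs on the same data strictly lowers the limiting variance if $\Lambda>0$, and leaves it unchanged if $\Lambda<0$.

The last theorem treats bandwidths of other orders.

**Theorem 4.**

1. If $\gamma<1/(p+4)$, the algorithm forgets. Almost surely $\|m_n-m_n'\|\le n^{-a\mu+o(1)}$.
2. If $\gamma>1/(p+4)$ and $\nu(S)>0$, the algorithm is chaotic for every $\kappa$. Moreover, for finitely many runs with distinct initial points and the same data, the errors $n^\rho(m_n-\theta)$ converge jointly to independent $N(0,\Sigma)$ vectors.

*Proof.* In case 1, $s_n\to0$. By (13), $\mathcal L_n\phi_S\le\gamma-a\mu+o(1)$ uniformly. The bound follows from (4), and $a\mu>\rho$ by A3.

In case 2, $s_n$ grows like a positive power of $n$, and $p\ge3$ by Proposition 5. Let $\phi_0$ be a gauge with $\mathcal D^\circ\phi_0\equiv\nu(S)$, and let $\phi_\infty=\log\|S^{-1}z\|$. Then $\mathcal D\phi_0\to\nu(S)$ at zero. Since $Q\to4I$ at infinity,

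$$\mathcal D\phi_\infty=\frac{2(p-2)+o(1)}{\|S^{-1}z\|^2}\qquad(\|z\|\to\infty).$$

Lemma 2 therefore gives an admissible $W$ with $\mathcal DW\ge cv$ everywhere. For small $q$, inequality (5) becomes

$$\mathbb E_nV_{n+1}\le V_n+\frac{V_n}n\big(C_1-2c_1s_nv(Z_n)\big)$$

with constants $C_1,c_1>0$.

If $c_1s_nv(Z_n)<C_1$ and $n$ is large, then $\|Z_n\|^2>c_1s_n/C_1$. In that case $V_n\le Cs_n^{-q'}$ for a fixed $q'>0$, by the form of $W$ near infinity. In either case, almost surely for all large $n$,

$$\mathbb E_nV_{n+1}\le V_n+\frac C{n\,s_n^{q'}}-\frac{c_1s_n}n\,v(Z_n)V_n .$$

The middle term is summable. By Theorem 1, $V_n$ converges and the last terms are summable. A positive limit would keep $Z_n$ bounded and make that sum diverge. So $V_n\to0$, that is, $\|Z_n\|\to\infty$. Proposition 2 now gives the joint limit, and chaos follows because $\Sigma$ is positive definite. ∎

## V. Examples

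We evaluate the thresholds for normal data, with $\lambda=0$ and $\gamma=1/(p+4)$. The numbers below come from the formulas of Section IV, not from simulation.

First let $f$ be the standard normal density. Use the gradient recursion with $a=1/f(0)$, so that $aH=I$. Then (11) gives

$$\Lambda=\frac{p-4}{2^{p/2+3}\kappa^{p+4}}-\frac{p+3}{p+4}.$$

For $p=6$, the transition is at $\kappa=(5/144)^{1/10}\approx0.715$. Scott's rule [13] gives $\kappa=1$, and two runs then merge at the rate $n^{-31/32+o(1)}$. With a bandwidth 30% smaller, they stay apart at the order $n^{-1/10}$ of the error. As $p\to\infty$, the threshold tends to $1/\sqrt2$.

Next let $p=3$, and let $f$ be centred normal with covariance $\operatorname{diag}(1,1,1/32)$. For the Newton recursion with $a=1$, Proposition 5 gives

$$\Lambda\ge\frac1{40(4\kappa)^7}-\frac67 .$$

This is positive for $\kappa\le0.15$, so the Newton recursion is then chaotic. On the same data, the gradient recursion forgets for every $\kappa$ and every $a$ allowed by A3.

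## VI. Conclusions and Future Work

At the minimax bandwidth order, a Lyapunov exponent decides whether the online mode estimate is determined by the data up to a negligible error. The lowest dimension in which this can fail is five for the gradient recursion and three for the Newton recursion. Consistency and asymptotic normality hold on both sides of the transition. A bandwidth of larger order, or a large enough bandwidth constant, always restores forgetting.

Our results leave open the boundary case $\Lambda=0$, and the case $\gamma>1/(p+4)$ with $\nu(S)\le0$. We have also not described all gains in dimension three for which $\nu(S)>0$. It would be useful to extend the analysis to other kernels, and to Newton recursions in which each run estimates its own Hessian.
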